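\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\begin{document}

\title{Learning Round Robin from Private Acknowledgments with an Unknown Number of Nodes: The Asymptotic Time--Energy Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed set of $N$ anonymous nodes that send updates to a monitor over a slotted collision channel. The nodes start together, know nothing about $N$, and cannot listen: a node only learns, without error, whether its own transmission succeeded. If a transmission costs at most $N$, round robin with period exactly $N$ minimizes the total of age of information and transmission cost, and is a Nash equilibrium. We determine how fast a learning algorithm followed by all nodes can reach it. With a budget of $\gamma\log N$ expected transmissions per node, where $\gamma\to\infty$ grows regularly and is $o(N)$, the optimal expected convergence time is $\Theta(N\log N/\log\gamma)$ slots. For $\gamma=N^{o(1)}$ the leading constant is $1$. The upper bound holds for all large $N$, and the lower bounds for almost all $N$. In particular, $O(N)$ slots suffice, but only with $N^{\Omega(1)}$ transmissions per node. The main step is a coding theorem: by causing collisions, one node can broadcast to $K$ named nodes at $(1+o(1))(\log K)/K$ bits per slot. This rate is optimal and is $\log K$ times that of polling.
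\end{abstract}

\section{Introduction}
Consider a large number of simple IoT devices that are switched on together and report to one monitor over a shared channel. Each device wants the monitor to have fresh information about it, as measured by the age of information (AoI) \cite{kaul}, and pays for every transmission. No device is told how many others are present, and none can hear the others.

Saurav and Vaze \cite{sv} asked whether such nodes can learn an equilibrium from their own successes and failures. They gave a local rule for updating transmission probabilities, and identified its limit as the Nash equilibrium (NE) of a virtual utility function. As they observe, the age at this limit grows exponentially in the number $N$ of nodes. Round robin (RR) has average age $(N-1)/2$, but they use it only as a benchmark, since the model provides nobody to allot the slots. This raises the question studied here: how much time and how many transmissions do the nodes need in order to construct RR themselves?

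Prior work on good distributed schedules gives the nodes more information. Age-threshold rules \cite{yavascan,chen} achieve age linear in $N$ with parameters tuned to $N$. Several acknowledgment-based rules learn collision-free phases within a configured period \cite{fang,dsc,afra,dester}. The closest analysis is by Dester \cite{dester}, whose protocol takes $\Theta(N^2)$ slots when the period is set to $N$, and $\Theta(N\log N)$ slots when it is a constant factor larger. The protocol of \cite{sata} reaches RR using feedback delivered to all nodes and a known initial network state. If nodes can listen to the channel as well as detect their own collisions, Casteigts et al.\ \cite{casteigts} show that they can count themselves in $O(N)$ slots.

With no listening and no knowledge of $N$, there is an additional obstacle. To transmit with period exactly $N$, every node has to learn about $\log N$ bits, and in each slot at most one node receives an acknowledgment (ACK). Forced collisions can convey one bit to one node per slot, as in multi-player bandits \cite{boursier}. In this way, announcing $N$ takes $N\log N$ slots even after some node has found it.

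The {\bf main result} of this paper is the optimal tradeoff for this problem. With $\gamma\log N$ transmissions per node, for a regularly growing $\gamma\to\infty$ with $\gamma=N^{o(1)}$, the expected time to reach RR is
\begin{equation}\label{eq:law}
(1+o(1))\,\frac{N\log N}{\log\gamma}.
\end{equation}
Our algorithm achieves \eqref{eq:law} for all large $N$, and no algorithm does better outside a set of $N$ of density zero. With $N^{\epsilon}$ transmissions per node, for any fixed $\epsilon>0$, it converges in $O(N)$ slots. This is within a constant factor of the time a central scheduler needs to collect one update from every node. For transmission costs at most $N$, the limit is a socially optimal NE of the actual age-plus-cost game.

The main technical ingredient is a code in which the \emph{position} of an ACK carries almost $\log N$ bits. Each node transmits in many slots, one for each message that it considers possible. The code makes the wrong guesses of all nodes fall in slots that a leader jams, while each right guess has a slot to itself. This is an induced-matching condition in the sense of Ruzsa and Szemer\'edi \cite{rs}. Induced matchings have been used for other shared-medium problems in \cite{blm,ams,std}. We adapt two known constructions. That of Fischer et al.\ \cite{fischer} gives a linear-time code for only $\Theta(\log N/\log\log N)$ bits. The midpoint construction of Alon, Moitra and Sudakov \cite{ams}, whose idea goes back to Behrend \cite{behrend}, carries enough bits, but in our setting it needs side information at each node. We show that this side information is short and is common to large groups of nodes, so that the first code can deliver it. The matching lower bound is a Kraft inequality for the feedback seen by one node.

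The results are asymptotic. The code is effective only for very large networks, and we make no claim about its performance at practical sizes.

\section{System Model}
There are $N$ nodes and one monitor. Slots are numbered $1,2,\ldots$, and all nodes are present from slot $1$ on. As in \cite{sv}, a node always has a fresh packet, and a transmission succeeds if and only if it is the only one in its slot. A node that transmits learns whether it succeeded. A silent node learns nothing. The monitor sends nothing except these ACKs. Logarithms are to base $2$, and $[M]=\{1,\ldots,M\}$.

The age $\Delta_\ell(t)$ of node $\ell$ is $0$ at $t=0$ and in each slot in which $\ell$ succeeds. Otherwise it increases by one. Let $A_\ell(t)$ indicate that $\ell$ transmits in slot $t$, at cost $c_\ell\ge0$. Node $\ell$ wants to minimize
\[
J_\ell=\limsup_{t\to\infty}\frac1t\sum_{i=1}^{t}\bbE\,[\Delta_\ell(i)+c_\ell A_\ell(i)].
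\]
By RR we mean a schedule in which each slot has exactly one transmitter and each node transmits every $N$ slots. The following elementary fact is proved in Appendix \ref{app:rr}.

\begin{proposition}\label{prop:rr}
If $c_\ell\le N$ for all $\ell$, then RR is a NE, and it minimizes $\sum_\ell J_\ell$ over all policies, including centralized ones.
\end{proposition}

A \emph{learning algorithm} decides whether a node transmits from the slot number, the node's past outcomes, and random coins. It does not depend on $N$. Our algorithm is the same at every node and uses only private coins. The lower bounds also allow shared randomness, and allow each node to know its index $\ell$.

The \emph{convergence time} $\tau$ is the least $t\ge N$ such that the nodes follow RR forever from slot $t-N+1$. Thus $\tau$ is the end of the first round, and from then on the ages are always $0,\ldots,N-1$ in some order. An algorithm is \emph{convergent} if $\tau<\infty$ almost surely for every $N$. Its time and its energy per node are
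\[
T(N)=\bbE\,\tau,\qquad E(N)=\frac1N\,\bbE\sum_{\ell=1}^N\sum_{t=1}^{\tau}A_\ell(t).
\]
A statement holds for \emph{almost all} $N$ if it holds outside a set of integers of density zero.

\begin{definition}
A function $\gamma:\mathbb N\to[2,\infty)$ is a \emph{regular budget} if it is nondecreasing and unbounded, $\gamma(n)=o(n)$, $\gamma(2n)\le2\gamma(n)$ for large $n$, and $\gamma(n)/\log n$ is either bounded or tends to infinity.
\end{definition}

\section{The Learning Algorithm}
The algorithm elects a \emph{leader}. The other nodes, called \emph{followers}, obtain distinct names. Nodes are silent unless stated otherwise. The leader can send a bit to a named follower by \emph{polling}: in a slot reserved for that name, the follower transmits, and the leader transmits if and only if the bit is $0$.

\begin{definition}
Suppose that followers hold distinct names in $[K]$, possibly leaving some names unused. The leader knows the set of names held and a message in $\{0,1\}^B$. Let $D(K,B)$ be the least length of a deterministic, fixed-length protocol after which every follower knows the message, for all such sets and messages.
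\end{definition}

Polling gives $D(K,B)\le KB$. Fix a regular budget $\gamma$. The algorithm has three stages.

\emph{Stage 1 (names and a leader).} Time is divided into frames, each with an exponent $k$. The first exponent is $4$. Each exponent is used for four frames and is then increased by
\[
s(k)=\begin{cases}1,&\text{if }\gamma(n)/\log n\to\infty,\\ \lfloor\frac12\log k\rfloor,&\text{otherwise.}\end{cases}
\]
Put $M=2^{k+1}$. All nodes begin each frame unnamed, and the frame has four parts.
\begin{enumerate}
\item There are $\lceil2\log k\rceil$ windows, of lengths $2^k,2^{k-1},\ldots$, as in sawtooth backoff \cite{bender}. In each window, every unnamed node transmits in one uniformly random slot. A node that succeeds takes the index of that slot within the frame as its name. Names are therefore distinct and lie in $[M]$.
\item In the $j$th of $M$ further slots, the node named $j$ transmits. The first node to succeed becomes the leader and transmits in the rest of these $M$ slots. All other named nodes fail and become followers.
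\item In one check slot, the leader and all unnamed nodes transmit.
\item The leader sends the outcome of the check to the followers by polling all $M$ names.
\end{enumerate}
A frame is \emph{successful} if all nodes are named. An unnamed node knows that the frame failed. If any node is named, there is exactly one leader, and it succeeds in the check exactly when the frame is successful. So all nodes know the result. Stage 1 ends with the first successful frame.

\emph{Stage 2 (ranks).} In the $j$th of $M$ slots, the leader and the follower named $j$ transmit. The leader thereby learns the set of follower names, and hence $N$. Using Lemma \ref{lem:route} below, it gives the followers the ranks $1,\ldots,N-1$. Its own rank is $0$.

\emph{Stage 3 (the period).} Split the positive integers into consecutive blocks. Block $i$ starts at $r_i$ and has size $K_i=\lfloor\gamma(r_i)\rfloor$, where $r_1=1$. Let $B=k+1$, where $k$ is the exponent of the successful frame. For $i=1,2,\ldots$, as long as $r_i<N$, the leader sends the $B$-bit number $N-1$ to the followers with ranks in block $i$, using $D(K_i,B)$ slots.

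A follower can compute when its block is served. After that it knows $N$, so it can also compute the first slot $t_0$ after Stage 3. The node of rank $r$ then transmits in slots $t_0+r$, $t_0+r+N$, and so on.

The three main results are as follows.

\begin{theorem}\label{thm:upper}
For every regular budget $\gamma$, the algorithm is convergent, and every node learns $N$ without error. For all large $N$,
\[
E(N)\le\gamma(N)\log N,\qquad T(N)=O\!\left(\frac{N\log N}{\log\gamma(N)}\right).
\]
If $\gamma(N)=N^{o(1)}$, then
\[
T(N)\le(1+o(1))\frac{N\log N}{\log\gamma(N)}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Every convergent learning algorithm, even one with node indices and shared randomness, has the following properties.
\begin{enumerate}
\item $E(N)\ge(1-o(1))\log N$ for almost all $N$.
\item If $\gamma$ is a regular budget and $E(N)\le\gamma(N)\log N$ for large $N$, then for almost all $N$,
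\[
T(N)\ge(1-o(1))\frac{N\log N}{\log\gamma(N)}.
\]
\item If $T(N)\le CN$ for a constant $C$ and all large $N$, then $E(N)\ge N^{1/(2C)}$ for almost all $N$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:upper} rests on the following coding theorem.

\begin{theorem}\label{thm:code}
For every $\epsilon>0$ there are constants $K_\epsilon$ and $C_\epsilon$ such that, for all $K\ge K_\epsilon$ and $B\ge1$,
\[
\frac{KB}{\log(eK)}\le D(K,B)\le(1+\epsilon)\frac{KB}{\log K}+C_\epsilon K.
\]
Hence the broadcast capacity $\sup_B B/D(K,B)$ is $(1+o(1))(\log K)/K$ bits per slot.
\end{theorem}

Table \ref{tab} gives examples. In its last row, the expected largest age ever seen by any node is also $O(N)$, because no age exceeds $\tau$.

\begin{table}[htbp]
\caption{Optimal convergence time, for almost all $N$, with $\gamma\log N$ transmissions per node.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
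\begin{tabular}{ll}
\hline
$\gamma(N)$ & $T(N)$\\
\hline
$\log\log N$ & $\sim N\log N/\log\log\log N$\\
$(\log N)^a$, $a>0$ & $\sim N\log N/(a\log\log N)$\\
$2^{\sqrt{\log N}}$ & $\sim N\sqrt{\log N}$\\
$N^\epsilon$, $0<\epsilon<1$ & $\Theta(N)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
As in \cite{sv}, all nodes are assumed to follow the learning algorithm, and the equilibrium property concerns its limit. We do not claim that deviations during learning are unprofitable. Theorem \ref{thm:lower} concerns reaching RR exactly. It does not cover other equilibria or approximately optimal schedules.
\end{remark}

\subsection{Renaming the Followers}
The leader can move the followers to any set of names that it likes, at a constant cost per name. We use the superconcentrators of Valiant and Pippenger.

\begin{proposition}\label{prop:sc}
\textnormal{\cite{valiant,pippenger}} For every $M$ there is a directed acyclic graph with $M$ inputs, $M$ outputs and $O(M)$ edges in which, for every $m\le M$, any $m$ inputs can be joined to any $m$ outputs by $m$ vertex-disjoint paths.
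\end{proposition}

\begin{lemma}\label{lem:route}
Suppose that the followers hold a set $S\subseteq[M]$ of distinct names, known to the leader. The leader privately chooses $S'\subseteq[M]$ with $|S'|=|S|$. Then the followers can be given distinct names in $S'$ by a protocol of fixed length $O(M)$ with at most two transmitters per slot.
\end{lemma}
\begin{IEEEproof}
Follower $j$ starts at input $j$ of a fixed graph from Proposition \ref{prop:sc}. The leader chooses disjoint paths from $S$ to $S'$. Give each edge one slot, in topological order of the tails. In the slot of $(u,v)$, a follower located at $u$ transmits, and moves to $v$ if it succeeds. The leader transmits unless $(u,v)$ is on a chosen path. By induction over the slots, each follower stays on its own path and crosses each edge of that path in that edge's slot. It takes the output that it reaches as its new name.
\end{IEEEproof}

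\subsection{Broadcasting by Collisions}
A small example, based on the subset structure used in coded caching \cite{mn}, shows why polling is not optimal. Let the message be $x\in[2m]$, and suppose that the followers have been renamed to the $m$-subsets of $[2m]$ that contain $x$. Provide a slot for each $(m-1)$-subset. Follower $J$ transmits in the slots $J\setminus\{y\}$, $y\in J$, and the leader jams the slots that contain $x$. Then $J$ succeeds only in slot $J\setminus\{x\}$, and so learns $x$. This takes fewer than two slots per follower for every $m$, but the number of followers is exponential in $m$.

The next two lemmas obtain the same effect for much longer messages. They are proved in Appendices \ref{app:short} and \ref{app:long}, and the first is a subroutine of the second.

\begin{lemma}\label{lem:short}
If $b\ge1$ and $K\ge(18b)^{6b}$, then $D(K,b)\le18K$.
\end{lemma}

\begin{lemma}\label{lem:long}
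There is an absolute constant $C_0$ such that, for each integer $R\ge3$ and all $K$ large enough in terms of $R$,
\[
D\big(K,\lceil(R-2)\log K\rceil\big)\le(R+C_0)K.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:code}]
Choose $R$ with $(R+C_0)/(R-2)\le1+\epsilon$. Cut the message into at most $1+B/((R-2)\log K)$ pieces, and send each by Lemma \ref{lem:long}. This gives the upper bound with $C_\epsilon=R+C_0$.

For the lower bound, let all $K\ge2$ names be held, and let the message be uniform. In a protocol of length $L$, some follower receives at most $L/K$ ACKs on average. Its ACK indicators $Y_1,\ldots,Y_L$ determine the message. The binary entropy $h_2$ is concave and increases on $[0,1/2]$, so
\[
B\le\sum_{t=1}^L H(Y_t)\le L\,h_2(1/K)\le\frac{L\log(eK)}{K}.
\]
Letting $B\to\infty$ gives the statement about capacity.
\end{IEEEproof}

\subsection{Convergence of the Learning Algorithm}
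The cost of the first two stages is bounded in Appendix \ref{app:names}.

\begin{lemma}\label{lem:names}
Stage 1 ends almost surely, and $\bbE B\le(1+o(1))\log N$. Stages 1 and 2 use $o(\gamma(N)\log N)$ expected transmissions per node. Their expected length is $O(N)$ if $\gamma(n)/\log n\to\infty$, and $O(N\sqrt{\log N})$ otherwise.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Correctness follows from the description of the algorithm and Lemma \ref{lem:names}. Write $g=\gamma(N)$, and let $L$ be the length of Stage 3. The blocks served have total size at most $N+g=(1+o(1))N$.

Put $N'=N/\log^2g$, which tends to infinity. Since $\gamma(n)=o(n)$, the blocks with $r_i\le N'$ have total size at most $2N'$ for large $N$. By the polling bound, they take at most $2N'B=o(NB/\log g)$ slots.

For the other blocks served, regularity gives $\gamma(r_i)\ge g/(2\log^2g)$. Hence $\log K_i\ge(1-o(1))\log g$, uniformly in $i$. Apply Theorem \ref{thm:code} to these blocks and take expectations. For each fixed $\epsilon>0$,
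\begin{equation}\label{eq:stage3}
\bbE L\le(1+\epsilon+o(1))\frac{N\log N}{\log g}+2C_\epsilon N.
\end{equation}

To obtain $T(N)$, add the first two stages and the $N$ slots of the first round. The term $O(N\sqrt{\log N})$ occurs only when $g=O(\log N)$, and it is then $o(N\log N/\log g)$. The $O(N)$ terms are always $O(N\log N/\log g)$, and they are negligible if $g=N^{o(1)}$. Since $\epsilon$ is arbitrary, both time bounds follow.

Every slot of Stage 3 has at most $g+1$ transmitters. By \eqref{eq:stage3}, this stage uses $O(g\log N/\log g)$ expected transmissions per node. Together with Lemma \ref{lem:names}, this gives $E(N)=o(g\log N)$.
\end{IEEEproof}

\subsection{Optimality of the Learning Algorithm}
The outcomes seen by one node up to time $\tau$ form a codeword for $N$. Time limits the number of successes in this word, and energy limits its length. This gives the following Kraft inequality, proved in Appendix \ref{app:kraft}.

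\begin{lemma}\label{lem:kraft}
Let $\alpha\ge0$ and $\beta>0$ satisfy $\theta:=2^{-\alpha}/(2^\beta-1)<1$. For every convergent algorithm and every $n$,
\[
\sum_{N=n}^{2n}2^{-\alpha T(N)/N-\beta E(N)}\le\frac{2\theta}{1-\theta},
\]
where the term in $T(N)$ is omitted if $\alpha=0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:kraft}, all but at most $\frac{2\theta}{1-\theta}\cdot\frac{n}{\log n}$ values $N\in[n,2n]$ satisfy
\begin{equation}\label{eq:kraft}
\alpha\frac{T(N)}N+\beta E(N)\ge\log n-\log\log n.
\end{equation}
In each application below there are $o(n)$ exceptions. Letting $n$ run through the powers of two then gives an exceptional set of density zero.

For part 1, take $\alpha=0$ and $\beta=1+\delta$ with $\delta=(\log n)^{-1/2}$. Then $\theta/(1-\theta)=1/(2^{1+\delta}-2)\le1/\delta$, and \eqref{eq:kraft} is the claim.

For the other parts, take $\alpha=\log(2Q)$ and $\beta=2/Q$ with $Q\ge1$. Then $\theta<1/2$, because $2^\beta-1>1/Q$.

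For part 2, let $Q=\gamma(n)\log\gamma(n)$. For $N\in[n,2n]$ we have $\alpha=(1+o(1))\log\gamma(N)$ and
\[
\beta E(N)\le\frac{4\log(2n)}{\log\gamma(n)}=o(\log n).
\]
Substituting these in \eqref{eq:kraft} proves the claim.

For part 3, let $Q=(2n)^{1/(2C)}$. Then $\alpha T(N)/N\le C+\frac12\log(2n)$. For large $n$, \eqref{eq:kraft} now gives $E(N)\ge Q\ge N^{1/(2C)}$.
\end{IEEEproof}

\section{Conclusion}
Nodes that start together and see only their own ACKs can learn their exact number and settle into round robin. For a regular budget $\gamma=N^{o(1)}$ and almost all $N$, doing so with $\gamma\log N$ transmissions per node takes $(1+o(1))N\log N/\log\gamma$ slots at best. Linear time is achievable, and it requires polynomially many transmissions per node. The tradeoff is set by the cost of telling every node the period, and the optimal way to do that is to concentrate many deliberate collisions in a few slots. Noisy acknowledgments, changing populations, and codes that are efficient for moderate $N$ are not treated here.

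\appendices

\section{Proof of Proposition \ref{prop:rr}}\label{app:rr}
Under RR, $J_\ell=(N-1)/2+c_\ell/N$. For every integer $g\ge1$ and $0\le c\le N$,
\begin{equation}\label{eq:gap}
\binom g2+c+\binom N2\ge g\Big(N-1+\frac cN\Big).
\end{equation}
Indeed, with $m=g-N$, the difference is $m(m+1)/2-cm/N$. This is affine in $c$ and is nonnegative at $c=0$ and $c=N$.

Suppose that node $\ell$ succeeds $s_\ell$ times before slot $t$. Cut $\{0,\ldots,t-1\}$ into $s_\ell+1$ intervals, each starting at $0$ or at a success. The ages in an interval of length $g$ sum to $\binom g2$. By \eqref{eq:gap}, the total cost of $\ell$ before slot $t$ is at least
\[
t\Big(N-1+\frac{c_\ell}N\Big)-(s_\ell+1)\binom N2-c_\ell.
\]
Every policy has $\sum_\ell s_\ell\le t$. Summing over $\ell$ and letting $t\to\infty$ proves that RR is optimal. If the other nodes follow RR, then $s_\ell\le t/N+1$, so node $\ell$ cannot improve on its RR cost.

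\section{Proof of Lemma \ref{lem:short}}\label{app:short}
We use a cyclic version of the construction in \cite{fischer}. Put $h=6b$. Choose vectors $v_y\in\{-1,1\}^h$, $y\in\{0,1\}^b$, such that
\[
\langle v_x,v_y\rangle\le h/2\quad\text{for }x\ne y.
\]
A greedy choice works. By Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-h/8}<2^{-b}$ of the cube.

Let $G=\mathbb Z_{3h}^h$, so that $|G|=(18b)^{6b}\le K$. Split the names into at most $2K/|G|$ groups, each identified with a subset of $G$. It suffices to serve one group in $9|G|$ slots.

Let $x$ be the message, and put $\psi(z)=\langle z,v_x\rangle\bmod3h$ for $z\in G$. The \emph{class} of follower $j$ is $\lfloor2\psi(j)/h\rfloor\in\{0,\ldots,5\}$. The leader tells each follower its class by polling, in $3|G|$ slots.

Next, for each class $\chi$, there is a round with one slot for each $z\in G$. A follower $j$ of class $\chi$ transmits in all the slots $j+v_y$. The leader is silent in slot $z$ if
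\begin{equation}\label{eq:open}
(\psi(z)-\chi h/2)\bmod3h\in[h,3h/2),
\end{equation}
and transmits otherwise.

For such a follower, $\psi(j)=\chi h/2+r$ with $0\le r<h/2$. Therefore
\[
\psi(j+v_y)-\chi h/2\equiv r+\langle v_y,v_x\rangle\pmod{3h}.
\]
If $y=x$, the right side lies in $[h,3h/2)$. If $y\ne x$, it lies in $[-h,h)$, which is disjoint from $[h,3h/2)$ modulo $3h$. So \eqref{eq:open} holds for $z=j+v_y$ exactly when $y=x$. The slots $j+v_x$ are distinct for distinct followers. Hence follower $j$ receives exactly one ACK in this round, in slot $j+v_x$, and recovers $x$ by subtracting $j$. The six rounds take $6|G|$ slots.

\section{Proof of Lemma \ref{lem:long}}\label{app:long}
Fix $R$ and let $K\to\infty$. Put $q=\lfloor(\log K)^{1/5}\rfloor$, and let $d$ be the largest even integer with $q^{d+1}\le K$. Then $d\sim5\log K/\log\log K$, and for large $K$,
\begin{equation}\label{eq:par}
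\begin{gathered}
d\log q\sim\log K,\qquad q^d=o(K),\\
q^4=o(d),\qquad d\le q^6.
\end{gathered}
\end{equation}

\emph{The code.} Let $a=\lfloor q/(2R)\rfloor$. Choose a maximal set $X\subseteq\{0,\ldots,a-1\}^d$ whose words differ pairwise in more than $d/R$ coordinates. Then, in the Euclidean norm,
\begin{equation}\label{eq:dist}
\|x-y\|^2>d/R\quad\text{for distinct }x,y\in X.
\end{equation}
A Hamming ball of radius $d/R$ has at most $2^da^{d/R}$ words. By maximality,
\begin{align*}
\log|X|&\ge(1-1/R)\,d\log a-d\\
&=(1-1/R-o(1))\log K.
\end{align*}
So for large $K$, a message of $\lceil(R-2)\log K\rceil$ bits can be encoded as $R$ words $x^1,\ldots,x^R\in X$.

Let $V=\{0,\ldots,q-1\}^d$. For $j\in V$ and $x\in X$, define $u(j,x)\in V$ and the \emph{carry} $\kappa(j,x)\in\{0,1\}^d$ by
\[
j+2x=u(j,x)+q\,\kappa(j,x).
\]
Let $\mu$ be the mean of $\|u\|^2$ over $u\in V$, and define the shell
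\[
\mathcal S=\Big\{u\in V:\ \big|\|u\|^2-\mu\big|\le\frac d{2R}\Big\}.
\]
The variance of $\|u\|^2$ is at most $dq^4$. By Chebyshev's inequality, $\mathcal S$ misses at most a fraction $4R^2q^4/d$ of $V$.

\emph{Step 1: move the followers to good names.} Call $j\in V$ \emph{good} if $u(j,x^\nu)\in\mathcal S$ for all $\nu\in[R]$. Each map $j\mapsto u(j,x^\nu)$ is a bijection of $V$. So, for every message, the fraction of points that are not good is at most $\eta=4R^3q^4/d=o(1)$.

Take $\lceil K/((1-\eta)q^d)\rceil$ disjoint copies of $V$ as a temporary name space. By \eqref{eq:par}, its size is $K'=(1+o(1))K$, and it contains at least $K$ good names. The leader moves the followers to good names by Lemma \ref{lem:route}, in $O(K')$ slots. Followers remember their original names for later use.

\emph{Step 2: deliver the carries.} In this step follower $j$ learns $\kappa(j,x^\nu)$ for all $\nu$. Coordinate $i$ of this carry depends only on $j_i$ and $x^\nu_i$, and it is zero if $j_i<q-2a$.

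Consider the first $d/2$ coordinates. Group together the names that lie in the same copy of $V$ and have the same first half $j'$. A group has $q^{d/2}$ names, distinguished by their second halves. Let $\lambda(j')$ be the number of coordinates of $j'$ that are at least $q-2a$. All followers in the group need the \emph{same} $R\lambda(j')$ carry bits. The average of $\lambda(j')$ over the groups is $(d/2)(2a/q)\le d/(2R)$.

Put $b=\lfloor d/100\rfloor$. By \eqref{eq:par},
\[
(18b)^{6b}\le d^{\,0.06d}\le q^{0.36d}\le q^{d/2}.
\]
So Lemma \ref{lem:short} delivers the bits of one group in $18q^{d/2}\lceil R\lambda(j')/b\rceil$ slots. These lengths do not depend on the message, so the groups can be served in a fixed, commonly known schedule. For large $K$, its total length is at most
\[
18K'\Big(1+\frac d{2b}\Big)\le18\cdot52\,K'.
\]
The last $d/2$ coordinates are handled in the same way, with the roles of the two halves exchanged.

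\emph{Step 3: deliver the words.} For each word $x=x^\nu$ and each copy of $V$, there is a round with one slot for each $z\in V$. A follower $j$ in that copy can compute the candidate set
\[
Y_j=\{y\in X:\ \kappa(j,y)=\kappa(j,x),\ u(j,y)\in\mathcal S\}.
\]
This set contains $x$, since $j$ is good. The follower transmits in the slots $(j+y)\bmod q$, $y\in Y_j$. The leader is silent in slot $z$ if $(z+x)\bmod q\in\mathcal S$, and transmits otherwise.

We now use the midpoint argument of \cite{behrend,ams}. Let $y\in Y_j$ and $z=(j+y)\bmod q$. Since the two carries agree,
\[
w:=\frac{u(j,x)+u(j,y)}2=j+x+y-q\,\kappa(j,x).
\]
The last expression shows that $w$ has integer coordinates. As a midpoint of two points of $V$, it lies in $[0,q-1]^d$. Hence $w=(z+x)\bmod q$.

If $y=x$, then $w=u(j,x)\in\mathcal S$, and the leader is silent. If $y\ne x$, then $u(j,x)-u(j,y)=2(x-y)$. The parallelogram law and \eqref{eq:dist} give
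\begin{align*}
\|w\|^2&=\frac{\|u(j,x)\|^2+\|u(j,y)\|^2}2-\|x-y\|^2\\
&<\mu+\frac d{2R}-\frac dR=\mu-\frac d{2R}.
\end{align*}
So $w\notin\mathcal S$, and the leader transmits.

Thus every wrong candidate of every follower falls in a jammed slot. The slots $(j+x)\bmod q$ are not jammed, and they are distinct for distinct $j$. Each follower therefore receives exactly one ACK in the round, and recovers $x$ by subtracting $j$ modulo $q$.

Step 3 takes $RK'$ slots, which is at most $(R+1)K$ for large $K$. Steps 1 and 2 take $O(K')$ slots, with a constant that does not depend on $R$, and $K'\le2K$ for large $K$. This proves the lemma.

\section{Proof of Lemma \ref{lem:names}}\label{app:names}
Consider a frame with $\rho:=N/2^k\le1/16$. Let $U_i$ be the number of unnamed nodes after $i$ windows, and put $x_i=U_i/2^{k-i}$. In the next window, each unnamed node collides with probability at most $x_i$. Hence $\bbE[x_{i+1}\mid x_i]\le2x_i^2$.

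Let $\xi_i=\rho^{(3/2)^i}$, so that $x_0=\xi_0$. By Markov's inequality and $(3/2)^i\ge1+i/2$,
\[
\bbP[x_{i+1}>\xi_{i+1},\ x_i\le\xi_i]\le2\sqrt{\xi_i}\le2^{1-i}\sqrt\rho.
\]
So, except with probability at most $4\sqrt\rho$, we have $x_I\le\xi_I$ for $I=\lceil2\log k\rceil$. Since $(3/2)^I\ge k$, this gives $U_I\le2^k16^{-k}<1$, and the frame is successful.

Frames use independent coins. Therefore all four frames with exponent $k\ge\log(16N)$ fail with probability at most $256N^24^{-k}$. In particular, Stage 1 ends almost surely.

Let $k_f$ be the exponent of the successful frame. Put $f(k)=2$ if $\gamma(n)/\log n\to\infty$, and $f(k)=\sqrt k$ otherwise. Then $2^{s(k)}\le f(k)$. Write $F=f(\log(16N))$, and let $k_*$ be the first exponent in the sequence with $2^{k_*}\ge16N$. Then $2^{k_*}\le16NF$, and
\begin{equation}\label{eq:kf}
\bbE\,2^{k_f}\le2^{k_*}+256N^2\sum_{k\ge k_*}f(k)2^{-k}=O(NF).
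\end{equation}
Stages 1 and 2 take $O(2^{k_f})$ slots, which proves the time bounds. By Jensen's inequality,
\[
\bbE B\le1+\log\bbE\,2^{k_f}\le\log N+O(\log\log N).
\]

Outside the windows and the check slots, each slot of these stages has at most two transmitters. By \eqref{eq:kf}, such slots contribute $O(\sqrt{\log N})$ expected transmissions per node. In the windows and the check slot of one frame, each node transmits $O(\log k)$ times. There are two cases.

If $\gamma(n)/\log n$ is bounded, then $\log k=O(s(k))$. The sum over frames telescopes to $O(k_f)$, whose mean is $O(\log N)$.

If $\gamma(n)/\log n\to\infty$, the sum over frames is $O(k_f\log k_f)$. By \eqref{eq:kf} and Markov's inequality, $\bbP[k_f>\log N+t]=O(2^{-t})$. So the mean is $O(\log N\log\log N)$.

In both cases the total is $o(\gamma(N)\log N)$.

\end{document}
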